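# Does Paying More Buy More Offloading? The Supply Curves of a Proportional-Share Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mobile data offloading market of Wang, Lau, Chen and Schober, each data flow posts a payment, and capacity-limited access points (APs) share it in proportion to the traffic they carry. We ask how the service received by one flow can vary with its own payment, when the other payments are fixed and costs depend on both the AP and the flow. This supply curve obeys one pairwise inequality, and we prove a converse. Finite data that satisfy the inequality strictly are generated exactly by some market. On a compact interval of positive payments, the curves that satisfy it are precisely the uniform limits of supply curves. It follows that a higher payment can reduce the offloaded volume by any fraction below one half, but never by one half. The sum of pairwise products of the APs' contributions never falls, and it is the only continuous index with this property, up to monotone transformations. Finally, for $R$ APs, binary-encoded data and any fixed $\delta\in(0,1/2)$, it is NP-hard to choose one flow's payment so that its utility is within a factor $(1/2-\delta)R$ of the optimum.

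## I. Introduction

### A. Background

WiFi access points can relieve a congested cellular network, provided that their owners are paid. Wang, Lau, Chen and Schober [1] proposed a distributed market for this purpose. The flows move first and announce payments. The APs then divide their capacities among the flows, and each payment is split in proportion to the amounts offloaded. The APs therefore play simultaneous Tullock contests, coupled by their capacities.

### B. Motivation

The analysis of the leaders in [1] rests on the map $\Psi$ from a flow's payment to the service it receives. Without capacity limits, $\Psi$ is linear. With capacity limits, [1] assumes identical APs and finds that $\Psi$ is increasing and concave. In both cases a flow chooses its payment by solving a concave problem in one variable.

Unequal APs are left open in [1], with the expectation that the followers still have a unique equilibrium. They do, so $\Psi$ remains well defined, and we can ask:

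*Which maps can $\Psi$ be? In particular, what is a flow sure to get more of when it pays more?*

The difficulty comes from proportional sharing. When a small supplier of a flow expands, the dominant supplier defends its share by expanding too, and takes the capacity from other flows. Such reactions can travel around the market and return, amplified, to the flow that raised its payment.

### C. Contributions

Throughout, one flow varies its payment, the other payments are fixed, and costs are arbitrary positive numbers.

- We characterize supply curves by a single pairwise inequality (Theorems 1 and 2). The converse is exact for finite data with strict inequalities, and holds up to uniform approximation for whole curves. It needs only a common capacity, as in [1].
- We find the sharp limits on the harm done by a higher payment (Theorem 3). If the payment is multiplied by $\tau>1$, the possible volume ratios form the open interval with endpoints $\tau\pm\sqrt{\tau^2-\tau}$. The logarithmic service measure of [1] can fall by a factor approaching $\max\{2,n/2\}$, and no more, when $n$ APs supply the flow.
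- We prove that a continuous index of the contributions $x_i$ is monotone in the payment in all markets exactly when it is a nondecreasing function of $\sum_{i<j}x_ix_j$ (Theorem 4).
- We prove that one flow's best response is NP-hard to approximate within $(1/2-\delta)R$ for binary-encoded data (Theorem 5). This holds with a common capacity and the linear outer utility used in the experiments of [1].

### D. Related Work

Three lines of work are relevant.

The first uses monotonicity, in the sense of Rosen [2], to study coupled contests. Xu, Zenou and Zhou [3] formulate conflict networks as variational inequalities and derive existence, uniqueness and comparative statics results. Deng et al. [4] describe budget-constrained pairwise contests through multipliers, prove that demand is monotone in them, and obtain existence from Brouwer's theorem. Zhang et al. [5] use strong monotonicity for proportional reward pools. Proposition 1 and Theorem 1 below apply this known method. Our contribution is the converse, which shows that the method misses no closed restriction on a supply curve, together with the sharp consequences.

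The second asks which observations an equilibrium model can generate. The classical example is the Sonnenschein–Mantel–Debreu theorem [6]. The closest work is that of Carvajal et al. [7], [8], who characterize Cournot data when the firms' convex cost functions may be chosen freely. Here costs are linear, and the freedom comes from the unobserved contests in which the same suppliers meet. The skew-symmetric matrix in our construction is related to Krauss's representation of monotone operators [9].

The third concerns complexity. He et al. [10] study the hardness of finding equilibria of Tullock contests with general exponents. Sugishita and Carvalho [11] prove that bilevel linear programming is NP-hard with one leader variable. We borrow their idea of reading a truth assignment from the digits of that variable, and use the tent-map circuit of [12]. Their reduction may design the follower's constraints, whereas each of our followers has only a capacity and a proportional-share payoff.

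We know of no earlier characterization of these supply curves, or hardness result for choosing a single payment in this market.

### E. Organization of Paper

Section II sets up the model. Section III characterizes supply curves, and Section IV treats the leader's problem. Section V gives a small example, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

### A. System Model

There are $R\ge2$ APs and finitely many flows. AP $i$ offloads $r_i^f\ge0$ units of flow $f$ at unit cost $e_i^f>0$, subject to $\sum_f r_i^f\le B_i$, where $B_i>0$. The model of [1] has a *common capacity* $B_i=B$.

Let $\Omega_n$ be the set of nonnegative vectors in $\mathbb R^n$ with at least two positive entries. We identify a vector with its extensions by zeros. For $x\in\Omega_n$, put

$$X=\sum_i x_i,\qquad s=\frac{x}{X},\qquad h_i(x)=\frac{X-x_i}{X^2},\qquad W(x)=\sum_i\log(1+x_i).$$

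We call $X$ the *volume* and $s$ the *share vector*. Primed symbols refer to a second vector $x'$. Logarithms are natural, $\|\cdot\|$ is Euclidean, and $a_+=\max\{a,0\}$.

### B. Pricing Framework

Flow $f$ pays $C^f>0$. As in [1], the payoffs are

$$V_i=\sum_f\Big[C^f\frac{r_i^f}{\sum_j r_j^f}-e_i^fr_i^f\Big],\qquad U_f=u_f\big(W(r^f)\big)-C^f,$$

where $0/0=0$ and $u_f$ is increasing and concave.

An *observation* is a pair $(C,x)$ with $C>0$ and $x\in\Omega_n$. For two observations, define

$$G(C,x;C',x')=\langle x'-x,\;C'h(x')-Ch(x)\rangle .$$

**Lemma 1.** *Let $D=1-\|s\|^2$, $D'=1-\|s'\|^2$, $K=1-\langle s,s'\rangle$ and $\beta=X'/X$. Then $D,D',K>0$ and*

$$G=CD+C'D'-(C\beta+C'/\beta)K,\qquad 2K=D+D'+\|s-s'\|^2. \tag{1}$$

*In particular, $G<0$ if $C=C'$ and $x\ne x'$.*

*Proof.* Expand using $h_i(x)=(1-s_i)/X$. Positivity holds because each vector has two positive entries. For $C=C'$, (1) gives $G=-C\big[\|s-s'\|^2+(\beta+1/\beta-2)K\big]$. ∎

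### C. Followers' Game

**Proposition 1.** *The APs have a unique pure Nash equilibrium. It is characterized by $r^f\in\Omega_R$ for all $f$ and the existence of multipliers $\lambda\ge0$ with*

- *(K1) $C^fh_i(r^f)\le e_i^f+\lambda_i$, with equality if $r_i^f>0$;*
- *(K2) $\sum_fr_i^f\le B_i$, with equality if $\lambda_i>0$.*

*If $r,r'$ are the equilibria for two payment vectors, then*

$$\sum_fG(C^f,r^f;C'^f,r'^f)\ge0. \tag{2}$$

*Proof.* See Appendix A. ∎

For given $\lambda\ge0$, condition (K1) has a unique solution $r^f(\lambda)$, which is continuous in $\lambda$. To see this, write $c_i=e_i^f+\lambda_i$ and let $p$ be the payment per unit of volume. Then (K1) says that

$$r_i^f(\lambda)=\frac{C^f}{p}\Big(1-\frac{c_i}{p}\Big)_+,\qquad \sum_i\Big(1-\frac{c_i}{p}\Big)_+=1, \tag{3}$$

and the second equation determines $p$. This is the uncapacitated solution of [1].

We use three consequences of (3). First, $c_ir_i^f\le C^f/4$. Second, $p\le c_i+c_j$ for all $i\ne j$. Third, if $c_k\ge c_i+c_j$ for every other $k$, then only $i$ and $j$ serve $f$, and $r_i^f=C^fc_j/(c_i+c_j)^2$.

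**Definition 1.** A *market* consists of the APs, capacities, flows and costs, together with the payments of all flows except a distinguished flow $0$. Its *supply curve* $\Psi(C)$ is the equilibrium vector $r^0$ when $C^0=C$.

## III. Characterization of Supply Curves

We first derive an inequality satisfied by all supply curves, then prove its converse, and then draw the consequences.

### A. The Law of Supply

**Theorem 1.** *In every market, $G(C,\Psi(C);C',\Psi(C'))\ge0$ for all $C,C'>0$.*

*Proof.* By Lemma 1, each term of (2) with $f\ne0$ is nonpositive. ∎

We call $G\ge0$ the *law of supply*. If two observations obey it and $\tau=C'/C>1$, then (1) gives

$$2\sqrt\tau\,K\le(\beta+\tau/\beta)K\le D+\tau D'<\tau(D+D')\le2\tau K.$$

Thus $\beta+\tau/\beta<2\tau$ and $2K\le\sqrt\tau\,(D+D')$, and so

$$|X'/X-\tau|<\sqrt{\tau^2-\tau},\qquad \|s-s'\|^2\le2(\sqrt\tau-1). \tag{4}$$

### B. The Converse

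Our constructions use one building block: a flow served by a cheap AP and a very expensive AP. Its loads are nearly affine in the two multipliers, and the two cross effects have opposite signs. Combining such flows gives the following lemma.

**Lemma 2.** *Let $\Lambda\ge1$, $0<\varepsilon\le1$ and $|\mathcal N|\le\Lambda$. For $i,j\in\mathcal N$, let*

$$A_{ij}\ge0,\qquad A_{ii}=0,\qquad 2\sum_jA_{ij}\le d_i\le\Lambda,\qquad |q_i|\le\Lambda.$$

*There are flows on the APs $\mathcal N\cup\{*\}$ and a common capacity $B$ with the following property. Whenever $\lambda\in[0,\Lambda]^{\mathcal N}$ and $\lambda_*=0$, the spare capacities $S_i(\lambda)=B-\sum_fr_i^f(\lambda)$ satisfy $S_*\ge\Lambda$ and*

$$\Big|S_i(\lambda)-q_i-d_i\lambda_i-\sum_j(A_{ij}-A_{ji})\lambda_j\Big|\le\varepsilon\qquad(i\in\mathcal N). \tag{5}$$

*For fixed $\Lambda$ and $\varepsilon$, $S$ is continuous in $(A,d,q,\lambda)$. For rational input, the construction takes polynomial time.*

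*Proof.* See Appendix B. ∎

**Theorem 2.**

1. *Let $(C_k,x^k)$, $1\le k\le m$, be observations with $x^k\in\Omega_n$ and $G(C_k,x^k;C_l,x^l)>0$ for all $k\ne l$. Then some common-capacity market with $n+m+1$ APs has $\Psi(C_k)=x^k$ for all $k$.*
2. *Let $I\subset(0,\infty)$ be a compact interval. A map $\gamma:I\to\Omega_n$ is a uniform limit of supply curves, in the $\ell^1$ norm, if and only if $G(C,\gamma(C);C',\gamma(C'))\ge0$ for all $C,C'\in I$. Common-capacity markets suffice.*

*Proof.* See Appendix C. ∎

If only the order of the payments is prescribed, the boundary case $G=0$ disappears. Define

$$[x,z]=\sum_{i\ne j}x_iz_j,\qquad Q(x)=\tfrac12[x,x]=\sum_{i<j}x_ix_j .$$

**Corollary 1.** *Distinct vectors $x^1,\dots,x^m\in\Omega_n$ are the responses of some market to some payments $C_1<\dots<C_m$ if and only if $[x^l,x^l-x^k]>0$ for all $k<l$. A common capacity suffices.*

*Proof.* Since $\langle z,h(x')\rangle=[x',z]/X'^2$,

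$$G(C,x;C',x')=(C'-C)\frac{[x',x'-x]}{X'^2}+C\,G(1,x;1,x').$$

The last term is negative for $x\ne x'$, so Theorem 1 gives necessity. For sufficiency, take $C_k=\tau^k$ with $\tau$ large and apply Theorem 2. ∎

### C. The Effect of a Higher Payment

**Theorem 3.** *Let $x=\Psi(C)$ and $x'=\Psi(\tau C)$, where $\tau>1$.*

1. *In every market,*
$$\frac12<\tau-\sqrt{\tau^2-\tau}<\frac{X'}{X}<\tau+\sqrt{\tau^2-\tau}.$$
*Every ratio strictly between the two $\tau$-dependent bounds occurs in a common-capacity market with five APs.*
2. *If $x,x'\in\Omega_n$, then $W(x)<\max\{2,n/2\}\,W(x')$. For each $n\ge2$, no smaller constant is valid for all $\tau$ and all common-capacity markets.*

*Proof.* See Appendix D. ∎

For example, raising the payment by 1% can lose 9% of the volume, and doubling it can lose 41%. We next identify what cannot be lost.

**Definition 2.** A function $\Phi:\Omega_n\to\mathbb R$ is *payment-monotone* if $\Phi(x)\le\Phi(x')$ whenever some market has $\Psi(C)=x$ and $\Psi(C')=x'$ with $C<C'$.

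**Theorem 4.** *A continuous function on $\Omega_n$ is payment-monotone if and only if it is a nondecreasing function of $Q$. Moreover, $Q$ strictly increases whenever a higher payment changes the response.*

*Proof.* Suppose that a higher payment changes $x$ to $x'\ne x$. By Corollary 1 and (1),

$$2Q(x')>[x',x]=XX'K\ge XX'\sqrt{DD'}=2\sqrt{Q(x)Q(x')}.$$

Hence $Q(x')>Q(x)$.

Conversely, let $\Phi$ be continuous and payment-monotone, and take any $x,x'\in\Omega_n$ with $\Delta=Q(x')-Q(x)>0$. Rescale each point of the segment from $x$ to $x'$ to get a smooth path $\gamma$ in $\Omega_n$ with $Q(\gamma(t))=Q(x)+t\Delta$. Then $[\gamma,\dot\gamma]=\Delta$. Uniformly in $t$, for small $\delta>0$,

$$[\gamma(t),\gamma(t)-\gamma(t-\delta)]=\delta\Delta+O(\delta^2)>0.$$

Applying Corollary 1 to each step of a fine partition gives $\Phi(x)\le\Phi(x')$. If $Q(x)=Q(x')$, replace $x'$ by $(1+\delta)x'$, let $\delta\to0$, and then exchange the two vectors. This gives $\Phi(x)=\Phi(x')$. ∎

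## IV. Complexity of the Leader's Problem

The market of Theorem 2 uses one extra AP per observation. A small market can also produce a very complicated curve, because its multipliers can evaluate a circuit whose input is the payment.

Take $u_0(w)=w$, so that flow $0$ maximizes $U_0(C)=W(\Psi(C))-C$.

**Theorem 5.** *Fix $\delta\in(0,1/2)$. Unless P = NP, no polynomial-time algorithm can, for every common-capacity market with $R$ APs and rational data in binary, output a rational payment $C$ with*

$$U_0(C)\ge\frac{\sup U_0}{(1/2-\delta)R}.$$

*This holds even if only markets with $R$ above any fixed threshold are considered.*

*Proof.* See Appendix E. ∎

In the reduction, almost all APs serve flow $0$ at a suitable payment that encodes a satisfying assignment. At a profitable payment that encodes no such assignment, only two APs do.

## V. Numerical Example

Three APs are enough for the volume to fall. To keep the numbers small, we use the unequal capacities $(200,9,3)$. Let $E=20000$.

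| | Costs | Payment | At $C=541500$ | At $C=1143072$ |
|---|---|---|---|---|
| Flow 0 | $(15,E,2835)$ | $C$ | $(189,0,1)$ | $(187,0,2)$ |
| Flow 1 | $(175,1456,E)$ | $25200$ | $(11,1,0)$ | $(13,2,0)$ |
| Flow 2 | $(E,1675,8576)$ | $107200$ | $(0,8,2)$ | $(0,7,1)$ |
| Multipliers | | | $(0,469,0)$ | $(49,0,3149)$ |

All entries are exact and can be checked with (3) and (K2). Flow 0 more than doubles its payment. AP 3 moves one unit from flow 2 to flow 0. AP 2 now faces less competition in flow 2 and moves one unit to flow 1. AP 1 defends its share of flow 1 with two units taken from flow 0. The volume of flow 0 falls from 190 to 189, while $Q$ rises from 189 to 374.

Two APs are not enough.

**Proposition 2.** *If $R=2$, the volume of $\Psi(C)$ is nondecreasing in $C$.*

*Proof.* The volume of flow $f$ is $C^f/(e_1^f+e_2^f+\lambda_1+\lambda_2)$. Suppose that $C$ rises and the volume of flow 0 falls. Then $\lambda_1+\lambda_2$ rises, so every volume falls. Some AP, say AP 2, is left with spare capacity. Thus $\lambda_2'=0$ and $\lambda_1'>\lambda_1$. The share $c_2/(c_1+c_2)$ of AP 1 then falls in every flow, so AP 1 also has spare capacity. This contradicts $\lambda_1'>0$. ∎

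## VI. Conclusions

With heterogeneous costs, the supply curves of the offloading market are described, up to closure, by one inequality. A higher payment never lowers $\sum_{i<j}x_ix_j$, but it can nearly halve the volume. The leader's problem, which is concave in [1], becomes hard to approximate.

Our constructions use widely spread costs, and we do not claim strong NP-hardness. The other flows' payments are treated as given, and need not be best responses. It remains open to find the sharp bounds when cost ratios are bounded, and to decide whether the factor in Theorem 5 is optimal.

## Appendix A: Proof of Proposition 1

If no AP serves $f$, an AP can gain almost $C^f$ by moving a tiny amount of capacity to $f$. If exactly one AP serves $f$, it gains by halving its amount. Hence $r^f\in\Omega_R$ at any equilibrium. At such profiles each payoff is smooth and concave in the AP's own strategy. The KKT conditions (K1)–(K2) are therefore necessary and sufficient.

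For existence we use the following *box argument*. Let $Z$ be continuous on $\prod_i[0,\Lambda_i]$, with $Z_i<0$ wherever $\lambda_i=\Lambda_i$. By Brouwer's theorem, the map sending $\lambda$ to the projection of $\lambda+Z(\lambda)$ onto the box has a fixed point. This point lies on no upper face, so it satisfies $Z\le0$ and $\lambda_iZ_i=0$ for all $i$.

Take $Z_i=\sum_fr_i^f(\lambda)-B_i$ and $\Lambda_i=\sum_fC^f/B_i$. The boundary condition follows from $c_ir_i^f\le C^f/4$, and the fixed point gives an equilibrium.

Now take any equilibria $r,r'$ for two payment vectors. Condition (K1) gives

$$G(C^f,r^f;C'^f,r'^f)\ge\langle r'^f-r^f,\lambda'-\lambda\rangle.$$

By (K2), the right sides sum over $f$ to

$$\sum_i\lambda_i'\Big(B_i-\sum_fr_i^f\Big)+\sum_i\lambda_i\Big(B_i-\sum_fr_i'^f\Big)\ge0.$$

This proves (2). With equal payment vectors, (2) and Lemma 1 force $r=r'$. ∎

## Appendix B: Proof of Lemma 2

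Set $N=216\Lambda^4/\varepsilon$ and $B=2N\Lambda$. A *link* from $i$ to $j$, with weight $a>0$ and parameter $N'\ge N$, is a flow with payment $aN'^2$. Its cost is $1$ for $i$, $N'$ for $j$, and $N'+3\Lambda$ for every other AP.

Put $z=1+\lambda_i+\lambda_j\le3\Lambda$. By (3), only $i$ and $j$ serve the link, with

$$r_i=\frac{a(N'+\lambda_j)}{(1+z/N')^2},\qquad r_j=\frac{a(1+\lambda_i)}{(1+z/N')^2}.$$

Since $0\le(1+t)^{-2}-1+2t\le3t^2$ for $t\ge0$,

$$|r_i-a(N'-2-2\lambda_i-\lambda_j)|\le\frac{54a\Lambda^2}{N},\qquad |r_j-a(1+\lambda_i)|\le\frac{54a\Lambda^2}{N}. \tag{6}$$

For each $A_{ij}>0$, create a link from $i$ to $j$ with weight $A_{ij}$ and parameter $N$. For each $i\in\mathcal N$, also create a link from $i$ to $*$ with weight

$$a_i=\frac{d_i}{2}-\sum_jA_{ij}+\frac{\varepsilon}{4\Lambda}>0$$

and parameter $N_i$ defined by

$$a_i(N_i-2)+(N-2)\sum_jA_{ij}=B-q_i-\sum_jA_{ji}.$$

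The right side is at least $N\Lambda$, and $a_i+\sum_jA_{ij}\le\Lambda$. Hence $N_i\ge N$.

If the loads are replaced by their affine approximations in (6), the spare capacity of $i$ becomes

$$q_i+\Big(d_i+\frac{\varepsilon}{2\Lambda}\Big)\lambda_i+\sum_j(A_{ij}-A_{ji})\lambda_j.$$

The links at $i$ have total weight at most $2\Lambda^2$, so the replacement introduces an error of at most $108\Lambda^4/N=\varepsilon/2$. This proves (5).

The load of $*$ is at most $\sum_ia_i(1+\Lambda)\le2\Lambda^3\le B-\Lambda$. Continuity and polynomial running time follow from the formulas, since an omitted link has the loads of a link of weight zero. ∎

## Appendix C: Proof of Theorem 2

**1) Finite data.** Choose $0<e<\min_{i,k}C_kh_i(x^k)$ and put $y^k=C_kh(x^k)-e\mathbf 1\in\mathbb R^n$. By hypothesis,

$$G_{kl}:=\langle x^l-x^k,y^l-y^k\rangle>0\qquad(k\ne l).$$

In particular, the $y^k$ are distinct. Choose a positive vector $v$ for which the numbers $\langle v,y^k\rangle$ are distinct, and relabel the observations so that these numbers increase. After enlarging $v$ by a scalar factor, we have $v_i\ge1$ for all $i$, and the skew-symmetric array

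$$b_{kl}=\Big\langle v+\frac{x^k+x^l}{2},\;y^l-y^k\Big\rangle$$

is positive for $k<l$.

Let $\mathcal N=\{1,\dots,n\}\cup\{\hat1,\dots,\hat m\}$. Introduce correction variables $\xi^k\in[-1,1]^n$ and $\xi_0^k\in[-1,1]$, and write $\alpha^k=x^k+v+\xi^k\ge0$. For small $\theta>0$, set

$$A_{i\hat k}=\theta^k\alpha_i^k,\qquad A_{\hat k\hat l}=\theta^{k+l}b_{kl}\quad(k<l),$$

$$q_i=-v_i,\qquad q_{\hat k}=\theta^k\big(\langle\alpha^k,y^k\rangle+\xi_0^k\big).$$

All other entries of $A$ are zero, and $d$ is twice the vector of row sums of $A$. Apply Lemma 2 with $\Lambda=\theta^{-m}$ and $\varepsilon=\theta^{m+1}$. Its hypotheses hold for all corrections once $\theta$ is small.

For observation $l$, define multipliers $\lambda^l$ by $\lambda_i^l=y_i^l$ for $i\le n$, $\lambda^l_{\hat l}=\theta^{-l}$, and zero elsewhere. We have $d_i=O(\theta)$ and $d_{\hat k}=O(\theta^{2k+1})$. Therefore (5) gives, uniformly in the corrections,

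$$S_i(\lambda^l)=x_i^l+\xi_i^l+O(\theta),$$

$$\begin{aligned}\theta^{-k}S_{\hat k}(\lambda^l)&=\xi_0^k+\langle\alpha^k,y^k-y^l\rangle+b_{kl}+O(\theta)\\&=\tfrac12G_{kl}+\xi_0^k+\langle\xi^k,y^k-y^l\rangle+O(\theta),\end{aligned}\tag{7}$$

where $G_{kk}=0$.

The equations $S_i(\lambda^l)=x_i^l$ and $S_{\hat l}(\lambda^l)=0$, for all $i\le n$ and $l\le m$, thus take the form $\xi=\mathcal E(\xi)$. Here $\xi$ collects all the corrections, and $\mathcal E$ is continuous and $O(\theta)$. For small $\theta$, Brouwer's theorem gives an exact solution, which is itself $O(\theta)$. By (7), this solution has $S_{\hat k}(\lambda^l)>0$ for $k\ne l$.

Add flow 0, with cost $e$ at APs $1,\dots,n$ and cost $\max_kC_k/X^k$ elsewhere, where $X^k$ is the volume of $x^k$. At payment $C_l$, the vector $x^l$ satisfies (K1) with multipliers $\lambda^l$. The equations and inequalities above, together with $S_*>0$, give (K2). Hence $\Psi(C_l)=x^l$.

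**2) Curves.** By (1), $G$ is continuous in the $\ell^1$ norm. Necessity therefore follows from Theorem 1.

For sufficiency, consider finite data with distinct payments that obey $G\ge0$. We first make all inequalities strict by an arbitrarily small change of the vectors. With $\zeta=\log(X/\sqrt C)$, formula (1) reads

$$G=CD+C'D'-2\sqrt{CC'}\,K\cosh(\zeta-\zeta').$$

Keep the payments and shares, and multiply every $\zeta$ by the same number slightly below 1. This makes $G>0$ for every pair with $\zeta\ne\zeta'$. Next replace every $s$ by $\rho s+(1-\rho)\mathbf 1/n$, with $\rho<1$ so close to 1 that these strict inequalities persist. For a pair with $\zeta=\zeta'$, the new value is

$$\rho^2G+(1-\rho^2)(1-1/n)\big(\sqrt C-\sqrt{C'}\big)^2>0.$$

Now let $\gamma$ obey the law of supply. Sample it on a geometric grid in $I$ with ratio $\tau$, perturb each sample by at most $\tau-1$ as above, and realize the result by part 1.

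Both $\gamma$ and the resulting supply curve satisfy (4), whose bounds do not depend on the number of APs. In particular, their volumes are uniformly bounded. Compare each curve with its value at the preceding grid point. As $\tau\to1$, the differences between the two curves' volumes and between their first $n$ coordinates tend to zero uniformly. The remaining coordinates of $\Psi$ are nonnegative, and their sum therefore tends to zero as well. ∎

## Appendix D: Proof of Theorem 3

**1)** The bounds follow from (4) and the identity $\tau-\sqrt{\tau^2-\tau}=1/\big(1+\sqrt{1-1/\tau}\big)$.

Let $\beta$ lie strictly between them, so that $\beta+\tau/\beta<2\tau$. Take $x=(1-\varepsilon^2,\varepsilon^2)$ and $x'=\beta(1-\varepsilon,\varepsilon)$. By (1),

$$G(C,x;\tau C,x')=C\varepsilon(2\tau-\beta-\tau/\beta)+O(\varepsilon^2),$$

which is positive for small $\varepsilon$. Apply Theorem 2 with $n=m=2$.

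**2)** By appending zeros we may assume $n\ge4$. Let $\sigma_k$ be the $k$th elementary symmetric polynomial. Maclaurin's inequalities state that $\big(\sigma_k/\binom nk\big)^{1/k}$ is nonincreasing in $k$ on nonnegative vectors.

Put $g=\big(Q(x')/\binom n2\big)^{1/2}$, so that $X'\ge ng$. Theorem 4 gives $Q(x)\le Q(x')$, and hence $\sigma_k(x)\le\binom nkg^k$ for $k\ge2$. Together with $X<2X'$, this yields

$$\prod_i(1+x_i)<(1+g)^n-ng+2X'.$$

On the other hand, $\prod_i(1+x_i')\ge1+X'+g^2=(1+g)^2+(X'-2g)$. Therefore

$$\prod_i(1+x_i')^{n/2}\ge(1+g)^n+\frac n2(X'-2g)\ge(1+g)^n-ng+2X'.$$

Taking logarithms proves the bound.

For sharpness, first take a pair from part 1 with $X/X'$ close to 2. Multiplying both vectors by a common small factor leaves $G$ unchanged and brings $W(x)/W(x')$ close to $X/X'$.

Second, for $n\ge2$ take $x=(M/n)\mathbf 1$ and $x'=(M,M,0,\dots,0)$. Then $[x',x'-x]=2M^2/n>0$, so Corollary 1 applies. The ratio $W(x)/W(x')$ tends to $n/2$ as $M\to\infty$. ∎

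## Appendix E: Proof of Theorem 5

We reduce from satisfiability of a CNF formula with $\nu$ variables.

**Step 1: A circuit with one input.** For $t\ge0$, define

$$t_1=t,\qquad t_{k+1}=2(t_k)_+-4(t_k-\tfrac12)_+.$$

Give variable $k$ the value $(t_k-\frac12)_+$ and its negation the value $(\frac12-t_k)_+$. The value of a clause is the sum of its literals' values. Put

$$\phi(t)=\min\{2,\;2^{\nu+2}\cdot(\text{smallest clause value})\}.$$

If $\phi(t)>0$, then setting variable $k$ true exactly when $t_k>\frac12$ satisfies the formula.

Conversely, take a satisfying assignment. Start from $t_{\nu+1}=\frac12$ and work backwards, with $t_k=1-t_{k+1}/2$ for a true variable and $t_k=t_{k+1}/2$ for a false one. Each $t_k$ with $k\le\nu$ is a multiple of $2^{-\nu-1}$ in $(0,1)$, strictly on the correct side of $\frac12$. Hence $\phi(t^*)=2$ for some $t^*\in(0,1)$.

Since $\min\{a,b\}=a-(a-b)_+$, there is a rational circuit of polynomial size with

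$$z_1=t,\qquad z_j=\Big(b_j+\sum_{i<j}w_{ji}z_i\Big)_+\quad(2\le j\le J),\qquad z_J=t+2-\phi(t).$$

We may assume that the negative weights entering each gate have total absolute value at most $\frac12$. To arrange this, replace a gate by one that computes a small multiple of it, followed by one that scales it back.

Append $n$ *output gates* $z_j=(z_J)_+$ for $J<j\le J+n$, and put $R=J+n+1$. Choose $n\ge16$, polynomially bounded, so that $R$ exceeds the given threshold and $\delta R>(J+16)/2$.

**Step 2: The market.** Choose an integer $L\ge2$, of polynomial bit length, with $|b_j|+\sum_i|w_{ji}|\le L-1$ for all gates. Set

$$\eta=\frac1{16RL^J},\qquad\Lambda=RL^R,\qquad\kappa=\frac{\eta}{4RL\Lambda}.$$

Apply Lemma 2 to $\mathcal N=\{1,\dots,R-1\}$, with $\varepsilon=\kappa^R$ and

$$A_{ij}=\kappa^j(w_{ji})_+,\qquad A_{ji}=\kappa^j(-w_{ji})_+\qquad(i<j),$$

$$q_1=1,\quad d_1=2\sum_lA_{1l},\qquad q_j=-\kappa^jb_j,\quad d_j=\kappa^j+2\sum_{l>j}A_{jl}\quad(j\ge2).$$

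The bound on the negative weights ensures that $d_j\ge2\sum_lA_{jl}$.

In row $j$ of (5), the terms involving later gates and the error $\varepsilon$ total at most $4RL\Lambda\kappa^{j+1}=\eta\kappa^j$. Thus, on $[0,\Lambda]^{\mathcal N}$,

$$|S_1-1|\le\eta,\qquad\Big|\kappa^{-j}S_j-\lambda_j+b_j+\sum_{i<j}w_{ji}\lambda_i\Big|\le\eta\quad(j\ge2). \tag{8}$$

Give flow 0 cost 1 at AP 1, at $*$ and at the output APs, and cost $2+\Lambda$ at APs $2,\dots,J$. Write $x(\lambda)$ and $p$ for its response and unit payment in (3), with $\lambda_*=0$. Then $p\le2+\lambda_1$, so APs $2,\dots,J$ do not serve it.

**Step 3: Locating the equilibrium.** Let $0<C\le R$. We apply the box argument of Appendix A to $Z=x-S$ on $\prod_{j\in\mathcal N}[0,RL^j]$.

On the upper face for $j=1$, we have $x_1\le C/(4RL)\le\frac18<S_1$. On the upper face for $j\ge2$, we have $x_j=0$ because $1+RL^j\ge2+RL\ge p$. There (8) also gives

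$$\kappa^{-j}S_j\ge RL^j-(L-1)RL^{j-1}-\eta>0.$$

Finally, $x_*\le C/4\le S_*$ throughout the box. The resulting point is therefore a multiplier vector of the unique equilibrium. We work with it from now on.

**Step 4: The multipliers evaluate the circuit.** Let $F$ be the total supplied to flow 0 by the output APs, and let $Y=x_1+F$. By (8) and $x_j\le S_j$,

$$F\le R\kappa(\Lambda+1)\le\eta,\qquad Y\le1+2\eta.$$

AP $*$ has the lowest value of $c_i$, so it serves flow 0. Its condition (K1) is $CY/X^2=1$. Hence $p=\sqrt{C/Y}$ and $Ch_i(x)=p-x_i/Y$. In particular,

$$2+\lambda_1\ge p\ge\sqrt C(1-\eta)\ge\sqrt C-R\eta. \tag{9}$$

If $\lambda_1>0$, then $Y\ge x_1=S_1\ge1-\eta$, and (K1) for AP 1 gives

$$2+\lambda_1=p+F/Y\le\sqrt C(1+\eta)+2\eta\le\sqrt C+R\eta.$$

In all cases, then, $|\lambda_1-t|\le R\eta$, where $t=(\sqrt C-2)_+$.

For $2\le j\le J$ we have $S_j\ge0$ and $\lambda_jS_j=0$. By (8), $\lambda_j$ is within $\eta$ of $(b_j+\sum_{i<j}w_{ji}\lambda_i)_+$. Induction gives $|\lambda_j-z_j(t)|\le R\eta L^{j-1}$. For every output AP $j$, (8) now yields

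$$\big|\kappa^{-j}S_j-(\lambda_j-t-2+\phi(t))\big|\le\tfrac18. \tag{10}$$

We need two cases.

*Case I: $\phi(t)=0$.* For an output AP, $S_j\ge0$ and (10) give $1+\lambda_j\ge t+\frac{23}{8}>2+\lambda_1\ge p$. So only APs $1$ and $*$ serve flow 0.

*Case II: $C=(2+t^*)^2$.* Here $4\le C\le9\le R$ and $\phi(t)=2$. From $p\le\sqrt C+R\eta$ we get $Y=C/p^2\ge\frac12$. For an output AP, (K1) and (9) give

$$1+\lambda_j\ge p-x_j/Y\ge2+t-(R+2)\eta\ge t+\tfrac{15}{8}.$$

Thus $\lambda_j>0$, and (10) gives $x_j=S_j\ge\frac34\kappa^j\ge\kappa^R$.

**Step 5: The gap.** Let $\mu$ be the least integer with $2^{\mu/n}\ge\max\{1+B,\kappa^{-R}\}$. Its value is polynomially bounded. Multiply all payments by $\mu$, all costs by $\mu2^{-\mu}$, and the capacity by $2^\mu$. The new market has polynomial encoding length. By (K1)–(K2), all equilibrium amounts are multiplied by $2^\mu$.

In the new market the payment $\mu C$ therefore earns

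$$\sum_i\log(1+2^\mu x_i)-\mu C,$$

where $x$ is the old response to $C$. Put $\ell=\mu\log2$. Every logarithm in the sum is at most $(1+1/n)\ell<\mu$. It follows that:

- if $C>R$, the utility is negative;
- if $C\le R$ and $\phi(t)=0$, the utility is at most $U_{\rm lo}=2(1+1/n)\ell$;
- in Case II, the utility is at least $(n-1)\ell-9\mu\ge(n-14)\ell=:U_{\rm hi}$.

By the choice of $n$,

$$\frac{U_{\rm hi}}{U_{\rm lo}}>\frac{n-15}{2}=\frac{R-J-16}{2}>\Big(\frac12-\delta\Big)R.$$

Suppose that the formula is satisfiable. An algorithm as in the theorem must then return a payment $\mu C$ with utility above $U_{\rm lo}$, which forces $\phi\big((\sqrt C-2)_+\big)>0$. Each $t_k$ has the form $a+b\sqrt C$ with rational $a,b$ of polynomial length, so it can be compared with $\frac12$ exactly in polynomial time. This produces a satisfying assignment. Running the algorithm and testing the resulting assignment would therefore decide satisfiability. ∎

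## References

[1] K. Wang, F. C. M. Lau, L. Chen and R. Schober, "Pricing mobile data offloading: A distributed market framework," arXiv:1409.4560, 2014.

[2] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, vol. 33, 1965.

[3] J. Xu, Y. Zenou and J. Zhou, "Equilibrium characterization and shock propagation in conflict networks," *Journal of Economic Theory*, art. 105571, 2022.

[4] X. Deng, H. Gan, N. Li, W. Li and Q. Qi, "Competition among pairwise lottery contests," *AAAI*, 2024; arXiv:2312.11953.

[5] Z. Zhang, J. Cho and F. Marmolejo-Cossío, "Collateral architecture and correlated slashing in liquid restaking," arXiv:2611.31700, 2026.

[6] G. Debreu, "Excess demand functions," *Journal of Mathematical Economics*, vol. 1, 1974.

[7] A. Carvajal, R. Deb, J. Fenske and J. K.-H. Quah, "Revealed preference tests of the Cournot model," *Econometrica*, vol. 81, pp. 2351–2379, 2013.

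[8] A. Carvajal, R. Deb, J. Fenske and J. K.-H. Quah, "A nonparametric analysis of multi-product oligopolies," *Economic Theory*, vol. 57, pp. 253–277, 2014.

[9] E. Krauss, "A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions," *Nonlinear Analysis*, vol. 9, 1985.

[10] Y. He, F. Yao, Y. Yu, X. Qiu, M. Li and H. Xu, "The complexity of Tullock contests," arXiv:2412.06444, 2024.

[11] N. Sugishita and M. Carvalho, "Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable," arXiv:2510.21126, 2025.

[12] M. Telgarsky, "Benefits of depth in neural networks," *COLT*, 2016.
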